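# The Peaceman–Rachford Method with Vanishing Scaling Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a fixed scaling parameter, the Peaceman–Rachford method can fail to converge on convex minimization problems. It is shown that decreasing the parameter to zero restores convergence, without relaxation, averaging, smoothness, or strong convexity. We consider solvable inclusions for two subdifferentials or, more generally, two angle-bounded maximal monotone operators, and parameters $\mu_{k+1}=(1-\tau_k)\mu_k$ with nonincreasing $\tau_k$. In finite dimensions, the outputs of the first resolvent converge to a solution for all such problems if and only if $\mu_k\to0$ and $\sum\mu_k=\infty$. In Hilbert spaces, if in addition $k\tau_k$ is bounded, they converge weakly to a solution for all such problems if and only if $\mu_k\to0$ and $\liminf k\mu_k>0$. Thus $\mu_k=1/(k+1)$ always works, whereas parameters of order $1/(k\log k)$ work in every finite dimension but not in $\ell^2$.

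*Key words:* Operator splitting, Peaceman–Rachford method, variable scaling parameter, angle-bounded operator, weak convergence

*MSC:* 47H05, 65K05, 90C25

## 1. Introduction

Let $H$ be a real Hilbert space and let $A,B:H\rightrightarrows H$ be maximal monotone. We look for a solution of

$$0\in A(x)+B(x). \tag{1}$$

The main example is the minimization of $f+g$ for proper, lower semicontinuous, convex functions, where $A=\partial f$ and $B=\partial g$.

Given $(x^k,a^k)\in\operatorname{graph}A$, a method of the Douglas–Peaceman–Rachford–Varga family computes $(y^k,b^k)\in\operatorname{graph}B$ and $(x^{k+1},a^{k+1})\in\operatorname{graph}A$ from

$$y^k+\mu_kb^k=x^k-\mu_ka^k, \tag{2}$$

$$x^{k+1}+\mu_ka^{k+1}=x^k+\mu_ka^k-\gamma_k(x^k-y^k). \tag{3}$$

The choice $\gamma_k=1$ gives the Douglas–Rachford method and $\gamma_k=2$ the Peaceman–Rachford method [13, 19]. Extending work of He, Liao, and Wang [9], Dong and Fischer [7] proved convergence when the relative changes of $\mu_k$ are bounded by a summable sequence $\{\tau_k\}$. Their theory has two restrictions. First, $\mu_k$ must stay above a positive number [7, Remark 2], as in the later frameworks [1, 14]. Second, $\gamma_k=2$ is admitted only if one operator is strongly monotone [7, Theorem 1].

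The second restriction reflects a well-known defect: for two lines in the plane, the Peaceman–Rachford iteration with fixed scaling is a rotation. To our knowledge, its iterates are known to converge only under extra assumptions, such as strict or uniform monotonicity or an interiority condition, see [3, 4, 13]. Otherwise one averages the iterates [5] or inserts a relaxation factor, as in [10].

The analyses in [1, 7, 9, 14] treat a change of the scaling parameter as an error that must be kept summable. We ask whether this change can instead be the *cause* of convergence. Can the second restriction be removed by giving up the first?

For two subdifferentials, and more generally for two angle-bounded operators, the answer is yes. Suppose that (1) is solvable, that $\gamma_k=2$, and that $\mu_{k+1}=(1-\tau_k)\mu_k$ with $\{\tau_k\}$ nonincreasing. We prove the following.

- If $\dim H<\infty$ and $\sum\tau_k=\sum\mu_k=\infty$, then $\{y^k\}$ converges to a solution (Theorem 1). Both conditions are necessary.
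- If $\sum\tau_k=\infty$ and $\tau_k=O(\mu_k)$, then $\{y^k\}$ converges weakly to a solution in any Hilbert space (Theorem 2). No qualification condition on the domains is needed.
- If $\sum\mu_k=\infty$ but $\liminf k\mu_k=0$, then weak convergence fails for some pair of convex functions on $\ell^2$ (Theorem 3).

When $\{k\tau_k\}$ is bounded, the last two statements give an exact criterion.

Vanishing parameters have served other purposes. They give ergodic convergence of backward–backward splitting [18] and acceleration under strong monotonicity [6]. That subdifferentials admit more parameter choices than general monotone operators was shown in [16] for two different constant step sizes. Closest to our starting point is the observation in [1, Proposition 3.2] that the map which accounts for a decrease of the parameter is averaged. In our setting this damping acts only on $\mu_ka^k$ and tends to zero, while the fixed-point sets move. Moreover, $x^k-y^k$ need not tend to zero. The usual fixed-point arguments therefore do not apply, and we replace them by a time-reversal estimate (Lemma 6).

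The method is stated in Section 3, convergence is proved in Section 4, and Section 5 shows that the conditions are sharp.

## 2. Preliminaries

For a maximal monotone $T$ and $\mu>0$, the maps $J_{\mu T}:=(I+\mu T)^{-1}$ and $R_{\mu T}:=2J_{\mu T}-I$ are defined on all of $H$ and are nonexpansive [15]. The normal cone operator of a closed convex set $V$ is denoted by $N_V$. The following notion is due to Brezis and Browder [2].

**Definition 1.** A monotone operator $T$ is *angle-bounded* with constant $\sigma>0$ if

$$\langle c_1-c_2,\,u_2-u_3\rangle\le\sigma\langle c_1-c_3,\,u_1-u_3\rangle$$

for all $(u_1,c_1),(u_2,c_2),(u_3,c_3)\in\operatorname{graph}T$.

This property is invariant under translations of the graph. Every subdifferential $\partial f$ has it with $\sigma=1$. Indeed, we may assume $(u_1,c_1)=(0,0)$ and $f(0)=0=\min f$, and then $\langle c_2,u_3-u_2\rangle\le f(u_3)\le\langle c_3,u_3\rangle$.

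In place of function values we use a section of the Fitzpatrick function [8],

$$\varphi_T(u):=\sup\{\langle u-v,c\rangle\mid (v,c)\in\operatorname{graph}T\}.$$

**Lemma 1.** *Let $T$ be maximal monotone and angle-bounded with constant $\sigma$, and let $0\in T(u^*)$. Then $\varphi_T$ is nonnegative, convex, and weakly lower semicontinuous, and its set of zeros is $T^{-1}(0)$. Moreover,*

$$\varphi_T(u)\le\sigma\langle u-u^*,a\rangle\quad\text{for all }(u,a)\in\operatorname{graph}T. \tag{4}$$

*Proof.* The function $\varphi_T$ is a supremum of continuous affine functions, and $(v,c)=(u^*,0)$ contributes the zero function. By maximality, $\varphi_T(u)\le0$ is equivalent to $0\in T(u)$. Definition 1, applied to $(u^*,0)$, $(v,c)$, $(u,a)$, gives (4). □

**Lemma 2.** *Let $\{\tau_k\}\subset[0,1)$ be nonincreasing, $\mu_0>0$, and $\mu_{k+1}=(1-\tau_k)\mu_k$. If $\sum\tau_k=\sum\mu_k=\infty$, then $\sum\min\{\tau_k,\mu_k\}=\infty$.*

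*Proof.* Assume that the last series converges. Then $\tau_i\le\mu_i/2$ for infinitely many $i$, and $\tau_j>\mu_j$ for infinitely many $j$. Take such an $i$, and let $j$ be the first such index after $i$. We have $\mu_j<\tau_j\le\tau_i\le\mu_i/2$, and hence

$$\frac12<1-\frac{\mu_j}{\mu_i}\le\sum_{k=i}^{j-1}\tau_k=\sum_{k=i}^{j-1}\min\{\tau_k,\mu_k\}.$$

This is impossible for large $i$. □

**Lemma 3.** *Let $\{t_k\},\{\delta_k\},\{\tau_k\}\subset[0,\infty)$, where $\{t_k\}$ is bounded, $\{\delta_k\}$ and $\{\tau_kt_k^2\}$ are summable, and $\sum\tau_k=\infty$. If $t_{k+1}\ge(1-\tau_k)t_k-\delta_k$ for all $k$, then $t_k\to0$.*

*Proof.* We have $t_k^2-t_{k+1}^2\le2t_k(\tau_kt_k+\delta_k)$, and the right-hand side is summable. Therefore, the bounded sequence $\{t_k^2\}$ converges. Its limit is zero because $\sum\tau_kt_k^2<\infty=\sum\tau_k$. □

## 3. The Peaceman–Rachford method with decreasing scaling

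We take $\gamma_k=2$ in (3) and always choose the smallest parameter allowed by the rule in [7].

**Decreasing Scaling PR Algorithm**

*Step 0.* Fix $(x^0,a^0)\in\operatorname{graph}A$, $\mu_0>0$, and a nonincreasing sequence $\{\tau_k\}\subset[0,1)$. Set $k:=0$.

*Step 1.* Compute $(y^k,b^k)\in\operatorname{graph}B$ with

$$y^k+\mu_kb^k=x^k-\mu_ka^k. \tag{5}$$

*Step 2.* Compute $(x^{k+1},a^{k+1})\in\operatorname{graph}A$ with

$$x^{k+1}+\mu_ka^{k+1}=y^k-\mu_kb^k. \tag{6}$$

*Step 3.* Set $\mu_{k+1}:=(1-\tau_k)\mu_k$ and $k:=k+1$, and return to Step 1.

The element $a^k$ in Step 1 is the one produced by the preceding Step 2. Throughout we write

$$p^k:=\mu_ka^k,\qquad q^k:=\mu_kb^k,\qquad z^k:=x^k+p^k.$$

Adding and subtracting (5) and (6) gives

$$2y^k=x^k+x^{k+1}+\mu_k(a^{k+1}-a^k), \tag{7}$$

$$2q^k=x^k-x^{k+1}-\mu_k(a^k+a^{k+1}). \tag{8}$$

**Remark 1.** The sequence $\{\tau_k\}$ is nonincreasing exactly if $\{\mu_k\}$ is log-convex. The condition $\sum\tau_k=\infty$ means $\mu_k\to0$. The condition $\tau_k=O(\mu_k)$ means that $\{1/\mu_k\}$ has bounded increments.

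**Remark 2.** For $A=0$ and $B=N_{\{0\}}$ we get $y^k=0$ and $x^{k+1}=-x^k$, whatever the scaling. Convergence can therefore be expected only for $\{y^k\}$ and for the midpoints of consecutive $x^k$. Since this $B$ is strongly monotone, the same caveat applies to the case $\gamma_k=2$, $\alpha=0$ of [7, Theorem 1(b)].

The next lemma compares the iterates with an inexact run of the algorithm.

**Lemma 4.** *For any sequence $\{(\hat x^k,\hat a^k)\}\subset\operatorname{graph}A$, let $\hat z^k:=\hat x^k+\mu_k\hat a^k$ and $\hat y^k:=J_{\mu_kB}(\hat x^k-\mu_k\hat a^k)$, and define the defects*

$$d^k:=\hat x^{k+1}+\mu_k\hat a^{k+1}-R_{\mu_kB}(\hat x^k-\mu_k\hat a^k).$$

*Then $\|z^{k+1}-\hat z^{k+1}\|\le\|z^k-\hat z^k\|+\|d^k\|$. Moreover, $\|y^k-\hat y^k\|$ and $\|p^k-\mu_k\hat a^k\|$ are at most $\|z^k-\hat z^k\|$.*

*Proof.* If $\langle s,t\rangle\ge0$, then $\|s+\lambda t\|$ is nondecreasing in $\lambda\ge0$ and dominates both $\|s-\lambda t\|$ and $\|\lambda t\|$. Apply this to $s=x^i-\hat x^i$ and $t=a^i-\hat a^i$ for $i=k,k+1$. The assertions follow because $\mu_{k+1}\le\mu_k$ and because $J_{\mu_kB}$ and $R_{\mu_kB}$ are nonexpansive. □

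## 4. Convergence

If $x^*$ solves (1), there is $a^*\in A(x^*)$ with $-a^*\in B(x^*)$. Let us replace $A$, $B$, $a^k$, $b^k$ by $A-a^*$, $B+a^*$, $a^k-a^*$, $b^k+a^*$. This preserves (1), (5), (6), and angle-boundedness. It changes $p^k$ only by $\mu_ka^*$, which tends to zero in both theorems below. Hence, we may assume in this section that

$$Z:=A^{-1}(0)\cap B^{-1}(0)\ne\emptyset. \tag{9}$$

Every point of $Z$ solves (1). The following lemma sharpens the estimate in [7, Lemma 4] by keeping what is gained when $\mu_k$ decreases.

**Lemma 5.** *Let $u\in Z$ and $\rho:=\|z^0-u\|$.*

(i) *The vectors $x^k-u$, $y^k-u$, $p^k$, $q^k$, $x^k-u\pm p^k$, and $y^k-u\pm q^k$ have norm at most $\rho$.*

(ii) *The sequences $\{\langle x^k-u,p^k\rangle\}$, $\{\langle y^k-u,q^k\rangle\}$, $\{\tau_k\|p^{k+1}\|^2\}$, and $\{\tau_k\|p^k\|^2\}$ are nonnegative and summable.*

(iii) *For every $u'\in Z$, we have $\langle q^k,u-u'\rangle\to0$, and $\{\langle y^k,u-u'\rangle\}$ converges.*

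*Proof.* The inner products in (ii) are nonnegative by monotonicity. By (5) and (6),

$$\|z^k-u\|^2=\|x^{k+1}-u+\mu_ka^{k+1}\|^2+4\langle x^k-u,p^k\rangle+4\langle y^k-u,q^k\rangle.$$

Since $\langle x^{k+1}-u,a^{k+1}\rangle\ge0$ and $\mu_k^2-\mu_{k+1}^2\ge2\tau_k\mu_{k+1}^2$, we also have

$$\|x^{k+1}-u+\mu_ka^{k+1}\|^2\ge\|z^{k+1}-u\|^2+2\tau_k\|p^{k+1}\|^2.$$

Thus $\{\|z^k-u\|\}$ is nonincreasing, and (i) follows. Summation gives (ii), where the last sequence is handled by $\tau_{k+1}\le\tau_k$.

Applying this to both $u$ and $u'$ shows that $\langle z^k,u-u'\rangle$ converges and that $\langle p^k,u-u'\rangle$ and $\langle q^k,u-u'\rangle$ tend to zero. Now (iii) follows from $y^k=z^k-2p^k-q^k$. □

**Theorem 1.** *Let $H$ be finite-dimensional, let $A$ and $B$ be maximal monotone and angle-bounded, and let (1) have a solution. If the parameters of the Decreasing Scaling PR Algorithm satisfy*

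$$\sum_{k=0}^\infty\tau_k=\infty\quad\text{and}\quad\sum_{k=0}^\infty\mu_k=\infty,$$

*then $\{y^k\}$ and $\{(x^k+x^{k+1})/2\}$ converge to the same solution of (1), and $\mu_ka^k\to0$.*

*Proof.* After a translation we have $0\in Z$. Let

$$h_k:=\sum_{i=k}^{k+2}\big(\|p^i\|^2+\varphi_A(x^i)+\varphi_B(y^i)\big).$$

By (4) and Lemma 5(ii), $\sum_k\min\{\tau_{k+2},\mu_{k+2}\}h_k<\infty$. According to Lemma 2, there is an infinite set $N\subseteq\mathbb N$ along which $h_k\to0$. We may assume that all $k\in N$ have the same parity and that, along $N$, $x^{k+i}\to\bar x_i$ for $i=0,1,2$. Then (7) and (5) give, for $i=0,1$,

$$y^{k+i}\to\bar y_i:=\tfrac12(\bar x_i+\bar x_{i+1}),\qquad q^{k+i}\to\bar q_i:=\bar x_i-\bar y_i.$$

By Lemma 1, the $\bar x_i$ lie in the convex set $A^{-1}(0)$ and the $\bar y_i$ lie in $B^{-1}(0)$. Hence $\bar y_0,\bar y_1\in Z$.

By Lemma 5(iii), both $\bar q_0$ and $\bar q_1$ are orthogonal to $\bar y_0-\bar y_1$. Since $\bar q_0+\bar q_1=\bar y_0-\bar y_1$, we obtain $\bar y_0=\bar y_1=:u$ and $\bar q_0=-\bar q_1=:\xi$.

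For $(v,c)\in\operatorname{graph}B$, let us pass to the limit in $\langle y^{k+i}-v,\,q^{k+i}-\mu_{k+i}c\rangle\ge0$ for $i=0,1$. This yields $\langle u-v,\xi\rangle=0$. Together with $0\in B(u)$ and the maximality of $B$, it follows that $t\xi\in B(u)$ for all $t\in\mathbb R$. Thus, for every $\mu>0$,

$$J_{\mu B}(u\pm\xi)=u,\qquad R_{\mu B}(u\pm\xi)=u\mp\xi.$$

Set $\hat x^k:=u+\xi$ if $k$ has the parity of $N$, and $\hat x^k:=u-\xi$ otherwise. Set $\hat a^k:=0$. These pairs belong to $\operatorname{graph}A$ because $u+\xi=\bar x_0$ and $u-\xi=\bar x_1$, and all their defects vanish. By Lemma 4, $\|z^k-\hat z^k\|$ is nonincreasing. It tends to zero along $N$, and therefore along $\mathbb N$. Lemma 4 now gives $y^k\to u$ and $p^k\to0$. The assertion on the midpoints follows from (7). □

In infinite dimensions a single good subsequence does not suffice. We need to know that the iterates move little over a number of iterations proportional to $1/\mu_k$. The idea is that at an index with $p^k=0$, the sequence of reflected points approximately turns around and retraces its path. Since $p^k$ is small on average, this happens so often that the iterates must be almost 2-periodic.

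**Lemma 6.** *Let $A$ and $B$ be angle-bounded, $0\in Z$, $\rho:=\|z^0\|$, $\sum\tau_k=\infty$, and $\tau_k\le C\mu_k$ for all $k$. Put $K:=\exp(5/(1-\tau_0))$ and $C_1:=CK$. Then there is a null sequence $\{\eta_n\}$ such that, for all large $n$ and all integers $m\ge0$ with $C_1m\mu_n\le1$, we have $\mu_{n+2m}\ge\mu_n/K$ and*

$$\|x^{n+2m}-x^n\|^2+\|p^{n+2m}-p^n\|^2+\|y^{n+2m}-y^n\|^2\le80\rho^2C_1m\mu_n+\eta_n. \tag{10}$$

*Proof.* We may assume $m\ge1$. Let $\sigma$ be a common constant for $A$ and $B$ in Definition 1. Let $s$ be the largest index with $\sum_{k=s}^{n-1}\tau_k\ge1$. This sum is less than 2, and $s\to\infty$ as $n\to\infty$.

From $(1-\tau_k)^{-1}\le\exp(\tau_k/(1-\tau_0))$ we get $\mu_s\le K\mu_n$, and so $m\tau_s\le C_1m\mu_n\le1$. Consequently,

$$\sum_{k=s}^{n+2m}\tau_k\le5\qquad\text{and}\qquad\mu_s\le K\mu_{n+2m}.$$

We now count half-steps. Define

$$(u_{2k},v_{2k}):=(x^k,p^k),\qquad(u_{2k+1},v_{2k+1}):=(y^k,q^k),$$

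$$w_i:=u_i+v_i,\qquad\bar w_i:=u_i-v_i,\qquad\epsilon_i:=\langle u_i,v_i\rangle.$$

By (5) and (6), $w_{i+1}=\bar w_i-e_i$, where $e_{2k}=0$ and $e_{2k+1}=\tau_kp^{k+1}/(1-\tau_k)$. Let $\mathcal I:=\{2s,\dots,2n+4m+1\}$ and

$$\delta_i:=8\sigma K\epsilon_i+8\rho\|e_i\|,\qquad P_s:=\sum_{k\ge s}\tau_k\big(\|p^k\|^2+\|p^{k+1}\|^2\big).$$

The Cauchy–Schwarz inequality gives

$$\sum_{i\in\mathcal I}\delta_i\le\Delta_s:=8\sigma K\sum_{i\ge2s}\epsilon_i+\frac{8\rho\sqrt{5P_s}}{1-\tau_0}.$$

By Lemma 5(ii), $P_s\to0$ and $\Delta_s\to0$.

Let $i,j\in\mathcal I$ have the same parity, so that they refer to the same operator. Their scaling parameters differ by a factor of at most $K$. The definition of $\varphi_A$ and $\varphi_B$, together with (4), therefore yields

$$\langle u_i-u_j,v_j\rangle\le\sigma K\epsilon_i. \tag{11}$$

Moreover, we have the identities

$$\|w_i-w_j\|^2-\|\bar w_i-\bar w_j\|^2=4\langle u_i-u_j,v_i-v_j\rangle,$$

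$$\|w_i-\bar w_j\|^2-\|\bar w_i-w_j\|^2=4\langle u_i-u_j,v_i+v_j\rangle.$$

By (11), used also with $i$ and $j$ interchanged, the first expression is at least $-4\sigma K(\epsilon_i+\epsilon_j)$. The second exceeds the first by at most $8\sigma K\epsilon_i$. All points $w_i$ and $\bar w_i$ have norm at most $\rho$, so replacing $\bar w_i$ by $w_{i+1}$ changes a squared distance by at most $4\rho\|e_i\|$. With $D(i,j):=\|w_i-w_j\|^2$, we obtain

$$G(i,j):=D(i,j)-D(i+1,j+1)+\delta_i+\delta_j\ \ge\ \max\{0,\ D(i,j+1)-D(i+1,j)\}. \tag{12}$$

We sum (12) in two directions. First, fix $k\in\{s,\dots,n-1\}$ and put $h:=2k+2m$. Summing over the pairs $(h-l,h+l)$ for $l=1,\dots,2m$ gives

$$D(2k,2k+4m+1)\le D(h,h+1)+\sum_{l=1}^{2m}G(h-l,h+l).$$

Since $\|w_{2i+1}-w_{2i}\|=2\|p^i\|$ for every $i$, it follows that

$$D(2k,2k+4m)\le8\|p^{k+m}\|^2+8\|p^{k+2m}\|^2+2\sum_{l=1}^{2m}G(h-l,h+l). \tag{13}$$

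Second, for fixed $l$ the nonnegative terms $G(i,i+2l)$ telescope in $i$. Hence, the sum of $G(h-l,h+l)$ over $k=s,\dots,n-1$ is at most $4\rho^2+2\Delta_s$. Because $\{\tau_k\}$ is nonincreasing, we also have

$$\sum_{k=s}^{n-1}\tau_k\|p^{k+r}\|^2\le P_s+\rho^2\sum_{k\ge s}(\tau_k-\tau_{k+r})\le P_s+\rho^2r\tau_s\qquad\text{for }r\in\mathbb N.$$

Multiplying (13) by $\tau_k\le\tau_s$ and summing over $k$, we arrive at

$$\sum_{k=s}^{n-1}\tau_kD(2k,2k+4m)\le40\rho^2m\tau_s+16P_s+8\Delta_s.$$

Finally, let $i\in\{2n,2n+1\}$. From $G\ge0$ we get $D(i,i+4m)\le D(2k,2k+4m)+2\Delta_s$ for $s\le k<n$. Since $\sum_{k=s}^{n-1}\tau_k\ge1$, this implies

$$D(i,i+4m)\le40\rho^2m\tau_s+16P_s+10\Delta_s.$$

By (11), $\|u_{i+4m}-u_i\|^2+\|v_{i+4m}-v_i\|^2\le D(i,i+4m)+\Delta_s$. Adding these estimates for the two values of $i$ proves (10) with $\eta_n:=32P_s+22\Delta_s$. □

**Theorem 2.** *Let $H$ be any real Hilbert space, let $A$ and $B$ be maximal monotone and angle-bounded, and let (1) have a solution. If the parameters of the Decreasing Scaling PR Algorithm satisfy*

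$$\sum_{k=0}^\infty\tau_k=\infty\quad\text{and}\quad\sup_k\frac{\tau_k}{\mu_k}<\infty,$$

*then $\{y^k\}$ and $\{(x^k+x^{k+1})/2\}$ converge weakly to the same solution of (1), and $\mu_ka^k\rightharpoonup0$.*

*Proof.* We have $\mu_k\to0$ and $\tau_k\to0$, and we may assume $0\in Z$. Lemma 6 with $m=1$ gives $x^{k+2}-x^k\to0$ and $p^{k+2}-p^k\to0$.

We first show that the weak cluster points of $\{x^k\}$ and $\{y^k\}$ are zeros of $A$ and $B$, respectively. Let

$$E_n:=\sum_{k\ge n}\big(\langle x^k,p^k\rangle+\langle y^k,q^k\rangle\big),\qquad\lambda_n:=\sqrt{E_n}+\frac1n,\qquad M_n:=\Big\lfloor\frac{\lambda_n}{C_1\mu_n}\Big\rfloor.$$

Then $\lambda_n\to0$. For large $n$, (4) and Lemma 6 yield

$$\sum_{m=0}^{M_n}\big(\varphi_A(x^{n+2m})+\varphi_B(y^{n+2m})\big)\le\frac{\sigma KE_n}{\mu_n}.$$

For some $m=m_n\le M_n$, the summand is thus at most $\sigma KC_1E_n/\lambda_n$, which tends to zero. By (10), $x^{n+2m_n}-x^n\to0$ and $y^{n+2m_n}-y^n\to0$. The claim follows from Lemma 1.

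Now consider any subsequence along which $x^{k+i}\rightharpoonup\bar x_i$ and $p^{k+i}\rightharpoonup\bar p_i$ for $i=0,1$. Put

$$u:=\tfrac12(\bar x_0+\bar x_1),\qquad r:=\tfrac12(\bar p_0+\bar p_1),\qquad d:=\tfrac12(\bar p_1-\bar p_0).$$

By (7) and (8), along this subsequence,

$$y^k\rightharpoonup u+d,\qquad y^{k+1}\rightharpoonup u-d,\qquad q^k+q^{k+1}\rightharpoonup-2r.$$

Hence $\bar x_0,\bar x_1\in A^{-1}(0)$ and $u\pm d\in B^{-1}(0)$, so that $u\in Z$ by convexity. We show that $r=d=0$.

For fixed $i$, monotonicity gives

$$\langle x^i-u,p^k\rangle\le\langle x^k-u,p^k\rangle-\mu_k\langle x^k-x^i,a^i\rangle.$$

The right-hand side tends to zero by Lemma 5. The same argument applies to $B$. Therefore,

$$\langle x^i-u,\bar p_0\rangle\le0,\qquad\langle x^i-u,\bar p_1\rangle\le0,\qquad\langle y^i-u,r\rangle\ge0\qquad\text{for all }i. \tag{14}$$

With (7) this yields $\langle a^{i+1}-a^i,r\rangle\ge0$. Hence $t_i:=\max\{0,\langle p^i,r\rangle\}$ satisfies $t_{i+1}\ge(1-\tau_i)t_i$. Lemmas 3 and 5(ii) give $t_i\to0$, and thus $\|r\|^2\le0$.

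Now $\bar p_1=d=-\bar p_0$, and (14) shows that $\langle x^i-u,d\rangle=0$ for all $i$. By (8), the numbers $t_i:=|\langle p^i,d\rangle|$ satisfy

$$t_{i+1}\ge(1-\tau_i)t_i-2|\langle q^i,d\rangle|.$$

Since $u\pm d\in B^{-1}(0)$, monotonicity gives $|\langle q^i,d\rangle|\le\langle y^i-u,q^i\rangle$, which is summable. Another application of Lemma 3 gives $t_i\to0$, and so $d=0$.

We have shown that $p^k\rightharpoonup0$ and that all weak cluster points of $\{y^k\}$ lie in $Z$. As in Opial's argument [17], two such points $u,u'$ coincide because $\langle y^k,u-u'\rangle$ converges by Lemma 5(iii). The assertion on the midpoints follows from (7). □

**Remark 3.** Increasing parameters solve the dual problem. The pairs $(a^k,x^k)$ and $(-b^k,-y^k)$ satisfy (5) and (6) for the operators $A^{-1}$ and $-B^{-1}(-\,\cdot\,)$ with parameters $1/\mu_k$. If $A$ and $B$ are subdifferentials, so are these operators. Thus, for subdifferentials, if (1) is solvable and $\{1/\mu_k\}$ satisfies the assumptions of Theorem 2, then $\{-b^k\}$ converges weakly to a dual solution. An example is $\mu_k=k+1$.

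## 5. Sharpness of the conditions

Three small examples show what cannot be dropped from Theorem 1.

**Example 1.** Let $H=\mathbb R^2$, $\theta\in(0,\pi/4]$, and $t:=\tan\theta$. Take $A=N_U$ and $B=N_V$ with $U:=\mathbb R(1,t)$ and $V:=\mathbb R(1,0)$. The only solution is $0$. Writing $x^k=\xi_k(1,t)$ and $p^k=\zeta_k(t,-1)$, we obtain $y^k=(\xi_k-t\zeta_k,0)$ and

$$\xi_{k+1}=\xi_k\cos2\theta-\zeta_k\sin2\theta,\qquad\zeta_{k+1}=(1-\tau_k)(\xi_k\sin2\theta+\zeta_k\cos2\theta). \tag{15}$$

For $\theta=\pi/4$ and $(\xi_0,\zeta_0)=(1,0)$, the monotonicity of $\{\tau_k\}$ gives

$$\|y^k\|=\prod_{i<k,\ i\text{ even}}(1-\tau_i)\ \ge\ \sqrt{(1-\tau_0)\mu_k/\mu_0}.$$

Hence $\mu_k\to0$ is necessary, and no rate better than $\sqrt{\mu_k}$ holds in general. The product formula also shows that some regularity of $\{\tau_k\}$ is needed: decreasing the parameter only at odd indices has no effect here.

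**Example 2.** For $A=0$ and $B=cI$ with $c:=1/(2\mu_0)$, we have

$$y^k=\frac{x^k}{1+c\mu_k},\qquad x^{k+1}=\frac{1-c\mu_k}{1+c\mu_k}\,x^k.$$

If $\sum\mu_k<\infty$ and $x^0\ne0$, then $\{y^k\}$ converges to a point different from the only solution $0$.

**Example 3.** Let one of $A,B$ be the rotation of $\mathbb R^2$ by $\pi/2$, and let the other be zero. Then $\|x^k\|$ is constant and $\|y^k\|/\|x^k\|\to1$ if $\mu_k\to0$. Thus, angle-boundedness cannot be omitted for either operator.

In infinite dimensions, $\sum\mu_k=\infty$ is no longer enough. Our construction moves the iterates along quarter circles, as in Hundal's example [11], and turns a vector with little loss of norm by many small steps, as in [12]. The additional point is that old constraints lose their strength as $\mu_k$ decreases. This allows the iterates to return infinitely often to the same direction.

**Theorem 3.** *Let $\{\tau_k\}\subset[0,1)$ be nonincreasing and suppose that*

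$$\sum_{k=0}^\infty\mu_k=\infty\quad\text{and}\quad\liminf_{k\to\infty}k\mu_k=0.$$

*Then there are a proper, lower semicontinuous, convex function $f$ on $H=\ell^2\times\ell^2$, a closed subspace $V$, and a starting pair such that (1) is solvable for $A=\partial f$ and $B=N_V$, but $\{y^k\}$ does not converge weakly.*

*Proof.* The assumptions imply $\tau_k\to0$. Let $e_0,e_1,\dots$ be an orthonormal basis of $\ell^2$ and let $V:=\ell^2\times\{0\}$. For every $\mu$, $J_{\mu B}$ is the projection $P_V$, and $R_{\mu B}$ is the reflection $R_V(u,w)=(u,-w)$. The function will have the form

$$f(x):=\sum_{j\ge1}\Lambda_j\max\{0,\langle n_j,x\rangle\},\qquad n_j:=(\sin\theta_j\,\nu_j,\ -\cos\theta_j\,e_j),$$

with $\Lambda_j>0$, angles $\theta_j>0$, and unit vectors $\nu_j\in\ell^2$. Such an $f$ is convex and lower semicontinuous with $f\ge0=f(0)$, so $0$ solves (1). We say that $x$ *violates wall $j$* if $\langle n_j,x\rangle>0$.

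We build an inexact run in stages $j=1,2,\dots$. Stage $j$ occupies the indices $S_j\le k\le T_j$ and moves a point $c_{j-1}\in\ell^2$ to a point $c_j$, where $c_0:=e_1$. The stages are grouped into rounds $r=1,2,\dots$, and round $r$ consists of $2m_r$ stages with $m_r:=5\cdot2^r$. Within a round, $S_{j+1}=T_j+1$. Before each round there is a pause. Put $\varepsilon_j:=2^{-j}/100$.

*(a) Duration of a stage.* Given $S_j\ge1$, let $\theta=\theta_j:=\varepsilon_j/S_j$, and run (15) from $(\xi_k,\zeta_k)=(1,0)$ at $k=S_j$. Let $\phi_k$ be the polar angle of $(\xi_k,\zeta_k)$, and let $T_j$ be the first index with $\phi_k>\pi-2\theta$. Up to that index, $\phi_k\in[0,\pi]$, the vector has norm at most 1, and $\xi_k$ is nonincreasing.

Multiplying the second coordinate by $1-\tau\in[1/2,1]$ changes a polar angle by at most $\tau$. Hence $\phi_{k+1}\ge\phi_k+\theta$ whenever $k<T_j$ and $\tau_k\le\theta$. It follows that $T_j$ is finite and that at most $4/\theta$ indices of the stage satisfy $\tau_k\le\theta$. For the other indices, $\mu_k\le(\mu_k-\mu_{k+1})/\theta$. Therefore,

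$$\sum_{k=S_j}^{T_j}\mu_k\le\frac{5}{\varepsilon_j}\,S_j\mu_{S_j}. \tag{16}$$

At the end of the stage, $\kappa_j:=-\xi_{T_j}\in(0,1]$ and $0\le\zeta_{T_j}\le2\theta_j$. We set $\Lambda_j:=2/\mu_{T_j}$.

*(b) Choice of the walls.* Let $(E,E'):=(e_r,e_0)$ in the first $m_r$ stages of round $r$, and $(E,E'):=(e_0,e_{r+1})$ in the remaining ones. Polar angles in the plane spanned by $E$ and $E'$ are measured from $E$ towards $E'$. Each stage will turn its point by $\beta_r:=\pi/(2m_r)$.

Suppose that $c_{j-1}$ has polar angle $\psi$. For $\chi\in(\psi,\psi+\beta_r]$ put

$$\nu_j:=\sin\chi\,E-\cos\chi\,E',\qquad\alpha_j:=\langle c_{j-1},\nu_j\rangle>0,\qquad c_j:=c_{j-1}-(1+\kappa_j)\alpha_j\nu_j.$$

The polar angle of $c_j$ is $\chi+\arctan(\kappa_j\tan(\chi-\psi))$. By continuity we can choose $\chi$ so that it equals $\psi+\beta_r$. Then $\|c_{j-1}\|\cos\beta_r\le\|c_j\|\le\|c_{j-1}\|$, and so

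$$1\ge\|c_j\|\ge1-\sum_{r\ge1}m_r\beta_r^2=1-\frac{\pi^2}{20}>\frac12.$$

Thus, round $r$ starts at a positive multiple of $e_r$, reaches one of $e_0$ in its middle, and ends at one of $e_{r+1}$. From the form of $\nu_j$ we read off the following property.

(W) We have $\langle\nu_j,u\rangle\le0$ if $u$ lies on a later segment $[c_{i-1},c_i]$ of the same round, or if $u$ is the end point of this or a later round.

*(c) Length of the pauses.* Let $L_r$ be the sum of the $\Lambda_j$ from the rounds before $r$, and let $S$ be the first index of round $r$. For each stage $j$ of this round,

$$S_j\mu_{S_j}\le S\mu_S+\sum_{k=S}^{S_j-1}\mu_k.$$

By (16) and induction, the sum of $\mu_k$ over round $r$ is at most $Q_rS\mu_S$, where $Q_r$ is the product of the numbers $6/\varepsilon_j$ over its stages. Neither $L_r$ nor $Q_r$ depends on $S$. Since $\liminf k\mu_k=0$, we can choose $S\ge1$ after the end of the previous round so that

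$$\frac{2}{1-\tau_0}\,L_rQ_rS\mu_S\le\frac{2^{-r}}{100}. \tag{17}$$

This completes the definition of $f$.

*(d) The inexact run.* During a pause at the point $c_j$, let $\tilde x^k:=(c_j,0)$ and $\tilde p^k:=0$. During stage $j$, let

$$\tilde x^k:=\big(c_{j-1}-\alpha_j(1-\xi_k)\nu_j,\ \ \alpha_j\xi_k\tan\theta_j\,e_j\big),\qquad\tilde p^k:=\frac{\alpha_j\zeta_k}{\cos\theta_j}\,n_j.$$

The first component of $\tilde x^k$ runs along $[c_{j-1},c_j]$, and $\langle n_j,\tilde x^k\rangle=0$. Define

$$h^k:=\Big(0,\sum_{j:\,S_j>k}\tan\theta_j\,e_j\Big),\qquad\hat x^k:=\tilde x^k+h^k,\qquad\hat a^k:=\frac{\tilde p^k}{\mu_k}+o^k.$$

Here $o^k$ is the sum of $\Lambda_in_i$ over the walls $i$ violated by $\hat x^k$.

Because of $h^k$, no wall of a future stage is violated. By (W), no wall is violated during a pause, and during round $r$ only walls of earlier rounds can be violated. Hence $o^k=0$ in the pauses and $\|o^k\|\le L_r$ in round $r$. In stage $j$ we also have $\langle n_j,\hat x^k\rangle=0$ and $\tilde p^k/\mu_k\in[0,\Lambda_j]\,n_j$. Adding the subgradient inequalities for the terms of $f$ shows that $\hat a^k\in\partial f(\hat x^k)$ for all $k$.

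The defects in Lemma 4 are

$$d^k=\Big[\tilde x^{k+1}+\frac{\tilde p^{k+1}}{1-\tau_k}-R_V(\tilde x^k-\tilde p^k)\Big]+\big[h^{k+1}-R_Vh^k\big]+\mu_k\big[o^{k+1}+R_Vo^k\big].$$

The first bracket vanishes inside a pause. It also vanishes inside a stage, where we have a scaled copy of Example 1 shifted by a vector of $V$. At the first and last index of stage $j$, the point $\tilde x^k$ is within $\tan\theta_j$ of $(c_{j-1},0)$ and $(c_j,0)$, respectively. Moreover, $\tilde p^{S_j}=0$ and $\|\tilde p^{T_j}\|\le4\theta_j$. Therefore, the norms of the first brackets sum to at most $8\sum\varepsilon_j$.

The second brackets contribute at most $2\sum_jS_j\tan\theta_j\le4\sum\varepsilon_j$. By (17), the last terms contribute at most $1/100$. Altogether, $\sum_k\|d^k\|\le0.13$.

Now start the algorithm at $(\hat x^0,\hat a^0)$. Lemma 4 gives

$$\|y^k-P_V(\hat x^k-\mu_k\hat a^k)\|\le0.13\qquad\text{for all }k.$$

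At $k=T_j$ we have $P_V\hat x^k=(c_j,0)$ and $\|\mu_k\hat a^k\|\le0.03$. Hence $\|y^{T_j}-(c_j,0)\|\le0.16$. Consequently, $\langle y^k,(e_0,0)\rangle$ is at least $0.34$ in the middle of every round and at most $0.16$ at its end. So $\{y^k\}$ does not converge weakly. □

**Corollary 1.** *Let $\{\tau_k\}\subset[0,1)$ be nonincreasing. Call $\{\mu_k\}$ admissible for $H$ if $\{y^k\}$ converges weakly to a solution for every solvable inclusion (1) with two subdifferentials on $H$ and every starting pair.*

(a) *For $2\le\dim H<\infty$, the sequence $\{\mu_k\}$ is admissible if and only if $\mu_k\to0$ and $\sum\mu_k=\infty$.*

(b) *If $\{k\tau_k\}$ is bounded, then $\{\mu_k\}$ is admissible for $\ell^2$ if and only if $\mu_k\to0$ and $\liminf k\mu_k>0$.*

*The same criteria hold for the class of angle-bounded maximal monotone operators.*

*Proof.* Examples 1 and 2 use subdifferentials and can be placed in any space of dimension at least 2. Together with Theorem 1 they give (a). In (b), necessity follows from these examples and Theorem 3. Conversely, $\tau_k=O(1/k)$ and $\liminf k\mu_k>0$ imply $\tau_k=O(\mu_k)$, so Theorem 2 applies. □

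**Remark 4.** The sequence $\mu_k=(k+1)^{-r}$ with $r\ge0$ is admissible exactly for $0<r\le1$, both in finite dimensions and in $\ell^2$. The sequence $\mu_k=1/\log(k+2)$ is admissible for every Hilbert space. In contrast, $\mu_k=1/((k+2)\log(k+2))$ is admissible in every finite dimension but not for $\ell^2$.

One case remains undecided in infinite dimensions, namely that of sequences with $\liminf k\mu_k>0$ for which $\{\tau_k/\mu_k\}$ is unbounded. This can occur only if $\{k\tau_k\}$ is unbounded.
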